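# Reliability of robust Linear Programming solutions: a proof without exponential moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-Tal and Nemirovski showed that a feasible solution of their robust counterpart of a Linear Programming problem violates any given uncertain constraint, beyond the prescribed tolerance, with probability at most $\exp\{-\Omega^2/2\}$. Here $\Omega$ is the safety parameter, and the relative perturbations within a constraint are independent, bounded and symmetric. We prove this theorem by an induction whose step is the expectation of one linear inequality. The proof uses no moment generating function and no power series, and it needs only zero means in place of symmetry. For symmetric perturbations, a change in the starting point of the induction improves the bound by the best possible constant factor, $\frac12\exp\{1/2\}\approx 0.824$.

## 1 Introduction

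The idea of this note is best seen on an example. Suppose that a constraint is affected by 100 independent errors $\eta_j\in[-1,1]$ with zero means, and that it fails when their sum exceeds 30. How likely is a failure?

The numbers $1+\eta_j$ are nonnegative, and in the case of failure they add up to more than 130. Failure also implies, for every $j$, that the 99 errors other than $\eta_j$ add up to more than 29. The latter event is independent of $1+\eta_j$, which has mean 1. Consequently,

$$
130\,\Pr\Big\{\sum_k\eta_k>30\Big\}\le\sum_{j=1}^{100}\Pr\Big\{\sum_{k\ne j}\eta_k>29\Big\}.
$$

Repeating this step until the threshold reaches 0, we bound the probability of failure by

$$
\frac{100}{130}\cdot\frac{99}{128}\cdots\frac{71}{72}\approx 0.0091 .
$$

The usual exponential estimate is $\exp\{-30^2/200\}\approx0.0111$. Thus, in this example, *removing the errors one at a time already gives the exponential estimate, with no loss in the exponent.*

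We show that the same step works for arbitrary coefficients. This yields a proof of the main theorem of Ben-Tal and Nemirovski [2, Proposition 3.1] at full strength. The probabilistic content of that theorem is an inequality of Hoeffding [7], which we prove from scratch. The argument is related to earlier work as follows.

- The proof in [2] is the textbook one, and it is the simplest earlier proof known to us. It applies Markov's inequality to an exponential, factors the exponential moment, removes the odd terms of each factor by symmetry, and compares two power series. None of these steps occurs below. We do keep the initial splitting $x=(x-z)+z$ of [2].

- The step in the example is *size biasing*, introduced as a tool for concentration by Ghosh and Goldstein [6]. The closest argument we know is that of Arratia and Baxendale [1, Lemma 2.1]. They iterate a recursion for the tail of one fixed random variable and obtain Poisson-type bounds in terms of its mean; see also [5]. We instead delete the biased summand and keep track of the resulting decrease in the sum of squared coefficients. This is what produces the exponent $\Omega^2/2$.

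- For random signs with equal coefficients, the product in the example is the bound of Linial and Luria [9]; see also [11]. Induction on the number of summands is used for finer estimates on sums of random signs in [3, 4]. The proofs in [8, 12] also depart from the textbook method, but lose a constant factor in the exponent. Several further proofs are surveyed in [10].

What we offer as new is the weighted induction of Section 2.2, which we have not found in the literature. The theorem is stated and proved in Section 2. Section 3 compares the proof with the classical one and derives the best constant factor.

## 2 Robust solutions to linear programs

### 2.1 The model

We follow the setting of [2]. The nominal problem is

$$
\min\big\{c^Tx:\ Ex=e,\ \ Ax\le b,\ \ \ell\le x\le u\big\}. \tag{LP}
$$

Let $J_i$ be the set of positions of uncertain entries in row $i$ of $A$. Fix an uncertainty level $\epsilon>0$ and a tolerance $\delta>0$, and put $b_i^+=b_i+\delta\max[1,|b_i|]$.

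**The uncertainty.** The true coefficients are

$$
\widetilde a_{ij}=(1+\epsilon\xi_{ij})a_{ij},
$$

where $\xi_{ij}=0$ for $j\notin J_i$. For each $i$, the variables $\{\xi_{ij}\}_{j\in J_i}$ are independent, take values in $[-1,1]$ and have zero means. This includes the symmetric distributions assumed in [2].

**The requirements.** A vector $x$ is called *almost reliable* at level $\kappa$ if

(i) $x$ is feasible for (LP), and

(ii) $\Pr\big\{\sum_j\widetilde a_{ij}x_j>b_i^+\big\}\le\kappa$ for every $i$.

### 2.2 The reliability bound

**Proposition 2.1** *Let $\Omega>0$, let the uncertainty be as in Section 2.1, and let $(x,y,z)$ satisfy*

$$
\begin{array}{c}
Ex=e,\qquad Ax\le b,\qquad \ell\le x\le u,\\[4pt]
\displaystyle\sum_j a_{ij}x_j+\epsilon\Bigg[\sum_{j\in J_i}|a_{ij}|y_{ij}+\Omega\sqrt{\sum_{j\in J_i}a_{ij}^2z_{ij}^2}\Bigg]\le b_i^+\quad\forall i,\\[4pt]
-y_{ij}\le x_j-z_{ij}\le y_{ij}\quad\forall i,j.
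\end{array}\tag{RC}
$$

*Then $x$ is almost reliable at level $\kappa=\exp\{-\Omega^2/2\}$.*

**Proof.** Requirement (i) is part of (RC). Fix $i$, let $q=(a_{ij}z_{ij})_{j\in J_i}$, and let $\|\cdot\|$ denote the Euclidean norm. Since $\xi_{ij}a_{ij}(x_j-z_{ij})\le|a_{ij}|y_{ij}$, (RC) gives

$$
\sum_j\widetilde a_{ij}x_j-b_i^+\le\epsilon\Big[\sum_{j\in J_i}q_j\xi_{ij}-\Omega\|q\|\Big].
$$

If $q=0$, there is no violation. Otherwise (ii) follows from the next statement, applied with $p=\Omega q/\|q\|$ and $t=\Omega^2/2$.

> *Let $\eta_1,\dots,\eta_n$ be independent random variables in $[-1,1]$ with zero means. For all $p\in\mathbf R^n$ and $t\in\mathbf R$,*
> $$\Pr\Big\{\sum_jp_j\eta_j>t+\tfrac12\|p\|^2\Big\}\le\exp\{-t\}.\tag{1}$$

We prove (1) by induction on $n$. It is trivial when $t\le0$ or $p=0$, which covers $n=0$. In the remaining case we may assume $p\ge0$, by changing the signs of some pairs $(p_j,\eta_j)$. We may also rescale $p$ so that $\|p\|^2=2t$. This only enlarges the event, because after division by $\|p\|$ its threshold is $t/\|p\|+\|p\|/2$, which is smallest when $\|p\|^2=2t$. The event is then

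$$
B=\Big\{\sum_jp_j\eta_j>\sum_jp_j^2\Big\}.
$$

Replacing $\eta_j$ by its upper bound 1 gives an event $B_j\supseteq B$ that is independent of $\eta_j$:

$$
B_j=\Big\{\sum_{k\ne j}p_k\eta_k>\big(t-p_j+\tfrac12p_j^2\big)+\tfrac12\sum_{k\ne j}p_k^2\Big\}.
$$

By the inductive hypothesis,

$$
\Pr B_j\le\exp\{-t+p_j-\tfrac12p_j^2\}\le(1+p_j)\exp\{-t\}.\tag{2}
$$

The last step is $s-s^2/2\le\ln(1+s)$ for $s\ge0$, obtained by integrating $1-s\le 1/(1+s)$. Next,

$$
\mathbf 1_B\sum_jp_j(1+p_j)\le\sum_jp_j(1+\eta_j)\mathbf 1_{B_j}.\tag{3}
$$

Indeed, on $B$ all the indicators equal 1 and (3) follows from the definition of $B$, while off $B$ the right hand side is nonnegative. Taking expectations in (3) and using (2), we get

$$
\Pr B\cdot\sum_jp_j(1+p_j)\le\sum_jp_j\Pr B_j\le\exp\{-t\}\sum_jp_j(1+p_j).
$$

Cancelling the positive sum proves (1). ■

## 3 Discussion

### 3.1 What has been simplified

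Both the proof above and the classical one take only a few lines. The gain is in the tools required, not in the length.

| Task | Classical proof | Section 2.2 |
|---|---|---|
| Bounding the event | Markov's inequality for an exponential | the linear inequality (3) |
| Using independence | factorization of the exponential moment | $\mathbf E[(1+\eta_j)\mathbf 1_{B_j}]=\Pr B_j$ |
| Using the law of $\eta_j$ | vanishing of all odd moments, or a convexity lemma in the zero-mean case | the mean only |
| Scalar estimate | $\cosh s\le\exp\{s^2/2\}$, by power series | $1-s\le1/(1+s)$, integrated once |

**Table 1.** Ingredients of the two proofs.

In exchange, we use an induction and a rescaling within it. The only random quantities whose expectations are taken are indicators and their products with a single $1+\eta_j$.

### 3.2 The best constant factor

The induction step preserves any constant factor in front of $\exp\{-t\}$. A better starting estimate therefore gives a better theorem.

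**Proposition 3.1** *In the situation of Proposition 2.1, assume in addition that all $\xi_{ij}$ are symmetrically distributed. Then $x$ is almost reliable at level*

$$
\kappa=C\exp\{-\Omega^2/2\},\qquad C=\tfrac12\exp\{1/2\}.
$$

*No smaller constant is valid for all problems and all $\Omega>0$.*

**Proof.** It suffices to prove (1) for symmetric $\eta_j$ and $t\ge0$, with right hand side $C\exp\{-t\}$. We again use induction on $n$. For $p=0$ the event is empty. For $0\le t\le\frac12$, symmetry bounds its probability by $\frac12\le C\exp\{-t\}$. For $t>\frac12$ we have

$$
t-p_j+\tfrac12p_j^2\ge t-\tfrac12>0,
$$

so the inductive hypothesis applies to every $B_j$. Hence (2) holds with the extra factor $C$, and (3) completes the step as before.

For optimality, take the single constraint $x_1\le1$, whose coefficient is perturbed by $\xi_{11}=\pm1$ with equal probabilities. Let $0<\Omega<1$ and $\delta=\epsilon\Omega$. Then $x_1=z_{11}=1$, $y_{11}=0$ satisfies (RC), and the probability in (ii) equals $\frac12$. Letting $\Omega\to1$ shows that every valid constant is at least $\frac12\exp\{1/2\}$. ■

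We do not claim the value of $C$ as new, since it can also be deduced from Chebyshev's inequality and the much finer Gaussian comparison in [3]. The point is that it comes here from the same three displayed inequalities.

The factor has a small application to the case study in [2], which takes $\Omega=5.24$ for the level $10^{-6}$. At this value $\exp\{-\Omega^2/2\}\approx1.09\cdot10^{-6}$, slightly above the target. Proposition 3.1 gives $\kappa\approx0.90\cdot10^{-6}$, so the stated level does hold.

**Conclusions.**

1. For perturbations in $[-1,1]$ that are independent within each constraint and have zero means, the bound $\exp\{-\Omega^2/2\}$ follows by induction from the linear inequality (3).

2. When the perturbations are also symmetric, the same induction gives the best constant factor in front of $\exp\{-\Omega^2/2\}$.
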